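\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\coh}{\operatorname{coh}}

\title{Thresholded Basis Pursuit with Random Features:\\ Generalization Bounds without Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Shi, Schaeffer and Ward bound the generalization error of thresholded basis pursuit with random Fourier features by combining uniform approximation, coherence, stable sparse recovery and restricted isometry. We give a short proof whose only outside ingredient is the bounded differences inequality. It rests on one observation: the prescribed tolerance typically makes the zero vector feasible, and then there is no recovery problem to analyze.

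The theorem is false as printed, because its proof uses a coherence bound that its hypotheses do not imply. On the event that this coherence bound holds, we prove every conclusion of the theorem, with constant $C=1$. Under the printed hypotheses alone, we prove its coefficient bound and the resulting generalization bound with the printed probability. Again $C=1$, except in a range of large dimension and very large sparsity, where $C$ depends on the dimension. Two counterexamples show that the first inequality of the theorem needs an extra assumption and that the dependence on the dimension cannot be removed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Random feature models approximate a function by a linear combination of randomly drawn basis functions \citep{rr07}. To obtain a model with few terms, \citet{hashemi} fit the coefficients by basis pursuit and keep the $s$ largest. The main theorem of \citet[Theorem 1]{xie} refines the error bound for this estimator. It removes a factor that grows with the number of features, and it brings in the largest singular value of the feature matrix.

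The refinement comes from enlarging the tolerance of basis pursuit until the best $s$-term part of the Monte Carlo coefficient vector is feasible. A compressed sensing theorem then places the minimizer near that sparse vector. However, each of the $N$ Monte Carlo coefficients is $O(1/N)$. The sparse vector thus has Euclidean norm $O(N^{-1/2})$, which is below the tolerance. This suggests comparing the minimizer with zero, and we do so.

This paper makes three contributions.
\begin{enumerate}
\item We prove the bounds of \citet{xie} from the triangle and bounded differences inequalities (Theorem~\ref{thm:main}). Part (a) gives all their conclusions under a weaker form of the coherence bound used in their proof. Part (b) gives their coefficient bound and final generalization bound with no coherence assumption.
\item We show that the generalization bound holds with $C=2$ for all parameters once the theorem's own estimate of the $s$-term error is substituted (Proposition~\ref{prop:free}).
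\item We show that the literal statement cannot be proved. Its first inequality fails without an extra assumption, and its second fails if $C$ is an absolute constant (Proposition~\ref{prop:false}).
\end{enumerate}

\subsection{Related Work}
\textbf{Sparse Random Feature Models.} The closest works are \citet{xie} and \citet{hashemi}, from which we take the setting and the hypotheses. All our comments refer to their arXiv versions. \citet{cs} use restricted isometry constants in place of coherence, and \citet{harfe} analyze a hard thresholding algorithm, in each case under different hypotheses. \citet{csw} derive good conditioning from separation of the weights. Recently, \citet{abg} treated thresholded $\ell_1$ decoders in bounded Riesz systems through the robust null space property. The error bounds for sparse estimators in this literature rely on recovery theorems of the kind found in \citet{fr}. We know of no earlier proof of the present bounds that avoids them. Table~\ref{tab:comp} compares the ingredients.

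\textbf{Concentration Arguments.} Bounding a Monte Carlo error in a Hilbert norm by its variance and bounded differences is an argument of \citet{rr08}. We also apply it to the Monte Carlo sum with its $s$ largest terms deleted. The bound on a sparse quadratic form by the coherence is standard \citep[Chapter 5]{fr}. The entrywise comparison of Gram matrices in Proposition~\ref{prop:free} comes from work on Lasso prediction \citep{gr,chatterjee}. Our counterexamples use targets with compact spectrum, whose coefficient vectors were observed to be sparse by \citet{hashemi}.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs, including those imported from other papers.}\label{tab:comp}
\begin{tabular}{lll}
\toprule
Task & \citet{xie} & Theorem~\ref{thm:main}\\
\midrule
Approximating the target & uniform bound, Rademacher averages & variance at a point\\
Locating the minimizer & coherence estimate, stable recovery & a small feasible vector\\
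Pruning & thresholding lemma & triangle inequality\\
Passing to $L^2(\mu)$ & second sample, restricted isometry & training sample\\
Concentration & bounded differences & bounded differences\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
There are $m$ samples in $\mathbb{R}^d$ and $N$ features. The sparsity is $1\le s\le N$, and $0<\delta<1/5$. We write $\mu=\mathcal N(0,\gamma^2I_d)$, let $\rho$ denote both $\mathcal N(0,\sigma^2I_d)$ and its density, and set
\[
t=\gamma^2\sigma^2,\qquad \beta=(1+t)^{-d/2},\qquad L=\log(1/\delta).
\]
The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. The empirical norm is given by $\|g\|_m^2=\frac1m\sum_k|g(x_k)|^2$, and vectors in $\mathbb C^m$ are regarded as functions on the samples. Inner products carry the same subscripts. The symbol $\E_\omega$ denotes expectation over the weights with the samples fixed.

\section{Preliminaries}\label{sec:prelim}
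We first fix the model and the estimator, and then record the two tools used in the proof.

\begin{definition}[\textbf{Random Feature Model}]\label{def:model}
Let $f(x)=\int\alpha(\omega)e^{i\langle x,\omega\rangle}d\omega$ with $\|f\|_\rho=\sup|\alpha/\rho|<\infty$. Draw $x_1,\dots,x_m\sim\mu$ and $\omega_1,\dots,\omega_N\sim\rho$ independently. Observe $y_k=f(x_k)+e_k$, where either $|e_k|\le2\nu$ for all $k$ or the $e_k$ are i.i.d.\ $\mathcal N(0,\nu^2)$. For $c\in\mathbb C^N$ put $f_c=\sum_jc_j\phi_j$, where $\phi_j(x)=e^{i\langle x,\omega_j\rangle}$. The feature matrix is $A=(\phi_j(x_k))_{k,j}$, and
\[
\Lambda=\lambda_{\max}(A^*A)/m,\qquad \coh(A)=\max_{j\ne l}|\langle\phi_j,\phi_l\rangle_m|.
\]
\end{definition}
Thus $|f_c(x)|\le\|c\|_1$ for every $x$, and $\|f_c\|_m\le\sqrt\Lambda\,\|c\|_2$.

\begin{definition}[\textbf{Monte Carlo Coefficients}]
As in \citet{hashemi}, let $c_j^\star=\alpha(\omega_j)/(N\rho(\omega_j))$ and $f^\star=f_{c^\star}$. Let $S^\star$ index the $s$ entries of $c^\star$ of largest modulus, with ties broken by index, and let $a=c_s^\star$ be the restriction of $c^\star$ to $S^\star$. The best $s$-term errors are $\kappa=\kappa_{s,1}(c^\star)=\|c^\star-a\|_1$ and $\kappa_{s,2}(c^\star)=\|c^\star-a\|_2$.
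\end{definition}

\begin{definition}[\textbf{Thresholded Basis Pursuit}]
Let $\eta=\min\{\eta',\tilde\eta\}$, where
\[
\eta'=\sqrt{2(\epsilon^2\|f\|_\rho^2+4\nu^2)}+\sqrt\Lambda\,\kappa_{s,2}(c^\star),\qquad
\tilde\eta=2\sqrt{\epsilon^2\|f\|_\rho^2+2\nu^2+\kappa^2}.
\]
Call $c$ \emph{feasible} if $\|y-f_c\|_m\le\eta$. Let $c^\sharp$ be any feasible vector of least $\ell_1$ norm, and let $c_s^\sharp$ be its restriction to $s$ entries of largest modulus. The coefficient error and the generalization error are
\[
h=c_s^\sharp-a,\qquad \Err=\|f_{c_s^\sharp}-f^\star\|_\mu .
\]
\end{definition}

The first tool is the bounded differences inequality \citep{mcdiarmid}. If $Z$ is a function of $n$ independent variables, and changing one variable changes $Z$ by at most $b$, then
\begin{equation}\label{eq:bd}
\Prob(Z>\E Z+u)\le e^{-2u^2/(nb^2)}\qquad(u>0).
\end{equation}
The right side equals $\delta$ when $u=b\sqrt{nL/2}$. The second tool is a pair of Gaussian integrals:
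\begin{equation}\label{eq:gauss}
K(\omega,\omega'):=\int e^{i\langle x,\omega-\omega'\rangle}d\mu(x)=e^{-\gamma^2|\omega-\omega'|^2/2},\qquad
\int K(\omega,\omega')\rho(\omega')\,d\omega'=\beta e^{-\frac{\gamma^2|\omega|^2}{2(1+t)}}\le\beta .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
This section states the results, and the appendix contains the proofs. The hypotheses of \citet[Theorem 1]{xie} are
\begin{equation}\label{eq:H}\tag{H}
\begin{gathered}
(1+2t)^{d/2}\ge\frac{\sqrt{41}(2s-1)}2,\qquad m\ge4(1+2t)^d\log\frac{N^2}\delta,\\
N=\frac4{\epsilon^2}\left(1+4\gamma\sigma d\sqrt{1+\sqrt{\tfrac{12}d\log\tfrac m\delta}}+\sqrt{L/2}\right)^2 .
\end{gathered}
\end{equation}
To write its conclusions, set
\begin{align*}
\B(u)&=(8L/m)^{1/4}\,(2su^2+\kappa^2)^{1/2}+2u+\kappa,\\
M&=\min\Big\{2\sqrt{\epsilon^2\|f\|_\rho^2+2\nu^2+\kappa^2},\ \sqrt{2(\epsilon^2\|f\|_\rho^2+4\nu^2)}+\sqrt\Lambda\,\epsilon\|f\|_\rho\Big\}.
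\end{align*}
The theorem asserts that $\kappa\le\bar\kappa:=\frac{N-s}N\|f\|_\rho$ and that, with probability at least $1-5\delta$,
\begin{align}
\Err&\le\B(\|h\|_2),\label{eq:I}\tag{I}\\
\|h\|_2&\le CM,\label{eq:II}\tag{II}
\end{align}
for an unspecified constant $C$. Together these give the final generalization bound
\begin{equation}\label{eq:III}\tag{III}
\Err\le\B(CM).
\end{equation}

The original proof proceeds under the condition $\coh(A)\le4/(\sqrt{41}(2s-1))$. This does not follow from \eqref{eq:H}. Those hypotheses allow $N\to\infty$ with $d,s,\gamma,\sigma$ fixed, and then two weights nearly coincide and $\coh(A)\to1$ in probability. We therefore separate what holds with small coherence from what holds in general.

\begin{theorem}[\textbf{Error of Thresholded Basis Pursuit}]\label{thm:main}
Assume \eqref{eq:H}. Then $\kappa\le\bar\kappa$, and both of the following hold on one event of probability at least $1-5\delta$.
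\begin{enumerate}
\item[(a)] If $\coh(A)\le1/s$, then \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} hold with $C=1$.
\item[(b)] Whatever the coherence, \eqref{eq:II} and \eqref{eq:III} hold with $C=1$ if
\begin{equation}\label{eq:R}\tag{R}
s\le64\,td^2(1+t)^{d/2},
\end{equation}
and with $C=2^{d^2/8}$ otherwise.
\end{enumerate}
On this event, $c^\sharp=0$ in both cases where $C=1$.
\end{theorem}

Since $4/(\sqrt{41}(2s-1))<1/s$, part (a) covers the case treated by the original proof. Part (b) adds nothing to the printed hypotheses.

\begin{remark}
Condition \eqref{eq:R} follows from \eqref{eq:H} whenever $d\le27$ or $s\le10^8$. Indeed, \eqref{eq:H} gives $3s\le(1+2t)^{d/2}\le e^{td}$. If \eqref{eq:R} fails, then $1+2t\le2(1+t)$ gives $64td^2<2^{d/2}$, and $1+2t\le(1+t)^2$ gives $s>(64td^2)^2$. Starting from $td\ge1$, we obtain in turn $s>4096$, $td>8$, $d\ge28$ and $s>10^8$.
\end{remark}

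Even when \eqref{eq:R} fails, the generalization bound has an absolute constant once $\kappa$ is replaced in $M$ by its stated upper bound.

\begin{proposition}[\textbf{A Dimension-Free Constant}]\label{prop:free}
Assume \eqref{eq:H}, and let $\bar M$ be $M$ with $\bar\kappa$ in place of $\kappa$. With probability at least $1-3\delta$,
\[
\Err\le4\bar M+\kappa\le\B(2\bar M).
\]
\end{proposition}

Theorem~\ref{thm:main} differs from the printed statement in two ways: \eqref{eq:I} carries a condition, and $C$ may depend on $d$. The next result shows that neither difference can be avoided. It is not used in the proof of the theorem.

\begin{proposition}[\textbf{Counterexamples to the Literal Statement}]\label{prop:false}
\leavevmode
\begin{enumerate}
\item[(a)] For every $d$ and every $\delta\le1/10$, there is a noiseless instance of \eqref{eq:H} in which \eqref{eq:I} fails with probability at least $0.9$.
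\item[(b)] There is $c_0>0$ such that, for all large $d$, some instance of \eqref{eq:H} with bounded noise has $\|h\|_2>c_0(1.1)^dM$ with probability greater than $5\delta$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:dis}
The bounds for thresholded basis pursuit follow from the size of the tolerance and the flatness of the Monte Carlo coefficients. The proof also limits what can be read into them. Under \eqref{eq:R} or small coherence, the estimator they describe is zero with high probability, so they do not by themselves explain the benefit of pruning. This has no bearing on the SHRIMP algorithm or the experiments of \citet{xie}, and we have not treated their results on order-$q$ functions or on eigenvalues.

We leave two questions open, both for the case where \eqref{eq:R} fails and the coherence is large. The first is the growth of the best constant in \eqref{eq:II}, which lies between $c_0(1.1)^d$ and $2^{d^2/8}$. The second is whether \eqref{eq:III} alone holds with an absolute constant when $M$ is not enlarged to $\bar M$.

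\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:proofs}: Proofs of the Error Bounds
\item Appendix~\ref{app:counter}: Counterexamples
\end{itemize}

\section{Proofs of the Error Bounds}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Scale $f$, $e$ and $\nu$ so that $\|f\|_\rho=1$. (If $\|f\|_\rho=0$, then \eqref{eq:e1} below makes $0$ feasible and both errors vanish.) From \eqref{eq:H} we use only
\[
3s\le(1+2t)^{d/2},\qquad td\ge1,\qquad \epsilon\sqrt N\ge2+8d\sqrt t+\sqrt{2L},\qquad m\ge36s^2\log(N^2/\delta).
\]
Since $|c_j^\star|\le1/N$, we have $\kappa\le\bar\kappa$, $\|a\|_1\le s/N$ and $\|a\|_2\le N^{-1/2}\le\epsilon\le M$.

\medskip\noindent\textbf{Step 1: Concentration.}
Let $Z=\|f-f^\star\|_m$ and $Z'=\|f-f^\star+f_a\|_m$. Each of the following fails with probability at most $\delta$:
\begin{align}
\|e\|_m&\le2\nu,\label{eq:e1}\\
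Z&\le(1+\sqrt{2L})/\sqrt N,\label{eq:e2}\\
Z'&\le(1+\sqrt{2L})/\sqrt N+\E_\omega\|f_a\|_m,\label{eq:e3}\\
\|f_a\|_\mu^2&\le\|f_a\|_m^2+s\|a\|_2^2\sqrt{L/(2m)},\label{eq:e4}\\
\E_\omega\|f_a\|_m^2&\le\E_\omega\|f_a\|_\mu^2+1/N.\label{eq:e5}
\end{align}
For Gaussian noise, \eqref{eq:e1} follows from $\Prob(\chi_m^2>4m)\le e^{-m}\E e^{\chi_m^2/4}=e^{-m}2^{m/2}\le\delta$. For bounded noise it always holds.

For \eqref{eq:e2} and \eqref{eq:e3}, fix the samples. Each $f^\star(x)$ is an average of $N$ independent variables with mean $f(x)$ and modulus at most $1$. Hence $\E_\omega Z\le N^{-1/2}$ and $\E_\omega Z'\le N^{-1/2}+\E_\omega\|f_a\|_m$. Changing one weight replaces one summand of $f^\star$. It also replaces at most one summand of $f^\star-f_a$, the sum of the $N-s$ smallest terms, because the other terms keep their order. So \eqref{eq:bd} applies to $Z$ and $Z'$ with $b=2/N$.

For \eqref{eq:e4} and \eqref{eq:e5}, note that $f_a$ does not depend on the samples. Apply \eqref{eq:bd} to the sample mean of $-|f_a|^2$, with the weights fixed and $b=s\|a\|_2^2/m$. Then apply it to the sample mean of $\E_\omega|f_a|^2$, with $b=s^2/(N^2m)$. The latter deviation is $(s/N)^2\sqrt{L/(2m)}\le1/N$.

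From now on assume \eqref{eq:e1}--\eqref{eq:e5}.

\medskip\noindent\textbf{Step 2: Feasibility.}
By Cauchy--Schwarz, $\eta'\ge\epsilon+2\nu+\sqrt\Lambda\,\|c^\star-a\|_2$ and $\tilde\eta\ge\epsilon+2\nu+\|c^\star-a\|_1$. Therefore
\[
\eta\ge\epsilon+\|e\|_m+\|f^\star-f_a\|_m .
\]
On the samples, $y-f_a=(f-f^\star)+e+(f^\star-f_a)$. Since $Z\le\epsilon$, the vector $a$ is feasible.

Now suppose that $Z'\le\epsilon$. Adding $f_a$ to both sides of the last identity shows that $0$ is feasible. Then $c^\sharp=0$ and $h=-a$, so $\|h\|_2\le M$. By \eqref{eq:e4},
\begin{equation}\label{eq:zero}
\Err\le\|f_a\|_\mu+\kappa\le\Big(\frac L{2m}\Big)^{1/4}\sqrt s\,\|h\|_2+\|f_a\|_m+\kappa .
\end{equation}
Here $\|f_a\|_m\le Z+Z'\le2M$. Thus $Z'\le\epsilon$ implies \eqref{eq:II} and \eqref{eq:III} with $C=1$.

\medskip\noindent\textbf{Step 3: Part (a).}
If $\coh(A)\le1/s$, then $\|f_a\|_m^2\le\|a\|_2^2+\|a\|_1^2/s\le2\|a\|_2^2$. Hence $Z'\le Z+2/\sqrt N\le\epsilon$, and Step 2 applies. Inserting $\|f_a\|_m\le2\|h\|_2$ in \eqref{eq:zero} gives \eqref{eq:I}.

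\medskip\noindent\textbf{Step 4: Part (b).}
Suppose \eqref{eq:R} holds, that is, $s\beta\le64td^2$. For each $l$, the set $S^\star\setminus\{l\}$ lies among the indices of the $\min\{s,N-1\}$ largest coefficients other than $c_l^\star$. Those indices and their weights do not depend on $\omega_l$. So \eqref{eq:gauss} gives
\[
\E_\omega\|f_a\|_\mu^2\le\frac1{N^2}\Big(s+\sum_{l=1}^N\E_\omega\sum_{j\in S^\star\setminus\{l\}}K(\omega_j,\omega_l)\Big)\le\frac{s+Ns\beta}{N^2}\le\frac{1+64td^2}N .
\]
By \eqref{eq:e5}, $\E_\omega\|f_a\|_m\le\sqrt{(2+64td^2)/N}\le(1+8d\sqrt t)/\sqrt N$. Now \eqref{eq:e3} gives $Z'\le\epsilon$, and Step 2 applies.

If \eqref{eq:R} fails, then $1+2t\le64td^2<s\beta\le2^{d/2}$, so $\sqrt s\le(1+2t)^{d/4}\le2^{d^2/8}=C$. Since $a$ is feasible,
\[
\|h\|_2\le\|h\|_1\le\|c^\sharp\|_1+\|a\|_1\le2s/N\le\sqrt s\,\epsilon\le CM,
\]
and $\Err\le\|h\|_1+\kappa\le\B(CM)$.
\end{proof}

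\subsection{Proof of Proposition~\ref{prop:free}}
\begin{proof}
Normalize as above and assume \eqref{eq:e1} and \eqref{eq:e2}. By Step 2, $a$ is feasible, so $\|c^\sharp\|_1\le s/N$ and $\|h\|_1\le2s/N$.

With the weights fixed, apply \eqref{eq:bd} with $b=2/m$ to both tails of the real and imaginary parts of each $\langle\phi_j,\phi_l\rangle_m$. Outside an event of probability $2N^2e^{-m/(4s^2)}\le\delta$, all these inner products are within $1/s$ of $\langle\phi_j,\phi_l\rangle_\mu$. Then
\[
\|f_h\|_\mu^2\le\|f_h\|_m^2+\|h\|_1^2/s\le\|f_h\|_m^2+\epsilon^2 .
\]
The pruned part $v=c^\sharp-c_s^\sharp$ has at most $N-s$ nonzero entries, each of modulus at most $\|c^\sharp\|_1/s\le1/N$. Hence $\|f_v\|_m\le\min\{\bar\kappa,\sqrt\Lambda\,\epsilon\}\le\bar M$. Both $c^\sharp$ and $a$ are feasible, so $\|f_h\|_m\le2\eta+\bar M$. Finally, $\eta\le M\le\bar M$ because $\kappa_{s,2}(c^\star)\le\epsilon$. Altogether,
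\[
\Err\le\|f_h\|_\mu+\kappa\le2\eta+\bar M+\epsilon+\kappa\le4\bar M+\kappa.\qedhere
\]
\end{proof}

\section{Counterexamples}\label{app:counter}
In both examples $\gamma=1$ and $\alpha=\rho\,\mathbf 1_D$ for a ball $D$ centered at the origin. Thus $\|f\|_\rho=1$ and $c_j^\star=\mathbf 1_D(\omega_j)/N$. The value of $\epsilon$ is defined by the equality in \eqref{eq:H}.

\subsection{Proof of Proposition~\ref{prop:false}(a)}
\begin{proof}
Take $s=100$, $\sigma=500$ and $\nu=0$. Choose $D$ with $\rho(D)=50/N$, where $N\ge100$ is so large that $D$ has diameter at most $1$. Then \eqref{eq:H} holds for all large $m$. Since $|f|\le50/N\le\epsilon\le\eta$, we always have $c^\sharp=0$.

The number $n$ of weights in $D$ is binomial with mean $50$. By Chebyshev's inequality, $25\le n\le75$ with probability at least $0.92$. In that case $\kappa=0$ and $\|h\|_2=\sqrt n/N$. Since $m\ge36s^2L$,
\[
\B(\|h\|_2)=\big(2+(32s^2L/m)^{1/4}\big)\frac{\sqrt n}N\le\frac{3\sqrt n}N\le0.6\,\frac nN .
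\]
But $K\ge e^{-1/2}$ on $D\times D$, so $\Err=\|f^\star\|_\mu\ge e^{-1/4}n/N>0.7\,n/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}(b)}
\begin{proof}
We force basis pursuit to fit the noise with two nearly equal features. All asymptotics are as $d\to\infty$. Fix a unit vector $u$ and take
\begin{gather*}
\sigma=2,\qquad s=3^{d-2},\qquad N=\lceil3.1^d\rceil,\qquad m=N^5,\qquad\delta=e^{-d^3},\qquad \Delta=1.1^{-d},\\
D=\{\omega:|\omega|^2\le2.4d\},\qquad\nu=\epsilon,\qquad e_k=e(x_k),\qquad e(x)=2\epsilon\cos\langle x,2du\rangle .
\end{gather*}
Then \eqref{eq:H} holds for large $d$, with $\beta=5^{-d/2}$ and $N^{-1/2}\le\epsilon\le d^{O(1)}N^{-1/2}$. In particular,
\[
\epsilon=o(3^{-d/2}),\qquad 1/N\le\beta=o(\epsilon\Delta),\qquad 1/N\le\Delta^2 .
\]

\noindent\textbf{The event.}
Let $G$ be the event that $|\omega_1-(2d+1)u|\le\Delta^2$ and $|\omega_2-(2d+1+\Delta)u|\le\Delta^2$. The volume of each of these balls, and the density $\rho$ on it, are at least $e^{-O(d^2)}$. Hence $\delta=o(\Prob(G))$. Given $G$, the following hold with probability $1-o(1)$.
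\begin{itemize}
\item We have $\kappa=0$, and hence $\eta\le M\le4\epsilon$. Indeed, the Chernoff bound gives $\rho(D)\le(0.6e^{0.4})^{d/2}\le0.95^d$, so the expected number of weights in $D$ is $o(s)$.
\item We have $|\omega_j|\le d$ for all $j\ge3$. This fails with probability at most $N2^{d/2}e^{-d^2/16}$.
\item All empirical inner products among $f,e,\phi_1,\dots,\phi_N$ are within $1/N$ of those in $L^2(\mu)$. By Chebyshev's inequality, each pair fails with probability at most $N^2/m=N^{-3}$.
\item The vector $a$ is feasible, so $\|c^\sharp\|_1\le1$. This needs only \eqref{eq:e2}, which fails with conditional probability at most $\delta/\Prob(G)$.
\end{itemize}
Together with $G$, these properties define an event of probability greater than $5\delta$. Work on it, and write $c=c^\sharp$ and $r=f+e-f_c$.

\medskip\noindent\textbf{The residual is nearly orthogonal to every feature.}
The function $3^dK(\omega,\omega')\rho(\omega)\rho(\omega')$ is a Gaussian probability density with both marginals equal to $\mathcal N(0,\frac{20}9I_d)$. Since $20/9<2.4$, it gives $D\times D$ mass $1-o(1)$. Thus $\|f\|_m^2\sim\|f\|_\mu^2\sim3^{-d}$, and $\|f_c-f\|_m\le\eta+2\epsilon=o(\|f\|_m)$. By \eqref{eq:gauss}, $|\langle f,\phi_j\rangle_m|\le2\beta$ for all $j$. Therefore
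\[
2\beta\|c\|_1\ge|\langle f_c,f\rangle_m|\sim3^{-d}.
\]
Minimality of $c\neq0$ implies, for every $j$,
\[
\|c\|_1\,|\langle r,\phi_j\rangle_m|\le\operatorname{Re}\langle r,f_c\rangle_m .
\]
Otherwise, move $c$ slightly toward a vector of norm $\|c\|_1$ supported on $\{j\}$, with a suitable phase. This strictly decreases the residual without increasing the $\ell_1$ norm, and shrinking the result contradicts minimality. The right side above is at most $\eta\|f_c\|_m=o(3^{-d})$. Hence $|\langle r,\phi_j\rangle_m|=o(\beta)$.

\medskip\noindent\textbf{One coefficient is large.}
Let $w=\phi_1-\phi_2$. By \eqref{eq:gauss},
\[
\langle e,w\rangle_\mu=\epsilon\big(e^{-1/2}-e^{-(1+\Delta)^2/2}+O(\Delta^2)\big)\sim e^{-1/2}\epsilon\Delta .
\]
Since $f_c=f+e-r$ and $\beta=o(\epsilon\Delta)$, it follows that $|\langle f_c,w\rangle_m|\sim e^{-1/2}\epsilon\Delta$. On the other hand, $\langle\phi_j,w\rangle_m$ is $O(\Delta^2)$ for $j\le2$ and is $O(1/N)$ for $j\ge3$. So
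\[
|\langle f_c,w\rangle_m|\le O(\Delta^2)\|c\|_\infty+O(1/N),
\]
and $\|c\|_\infty$ is at least a constant multiple of $\epsilon/\Delta$. A largest entry of $c$ survives pruning, and $\|a\|_\infty\le1/N$. Since $M\le4\epsilon$, we conclude that $\|h\|_2\ge\|c\|_\infty-1/N>c_0(1.1)^dM$ for an absolute constant $c_0>0$.
\end{proof}

\end{document}
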